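\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{definition}{\par\medskip\noindent\textbf{Definition.} }{\par\medskip}
\renewcommand{\emptyset}{\varnothing}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\begin{document}
\title{Hereditary Identification in the Random Utility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A unique random utility representation can cease to be unique when an alternative is withdrawn. We ask how many preferences a population can contain if this never happens. With $n$ alternatives, the largest support of a unique representation has $n2^{n-2}-\Theta(2^n)$ preferences. If uniqueness survives the withdrawal of any one alternative, there are at most $2^{n+1}$. If it survives every withdrawal, the maximum is exactly $c2^n$ for all large $n$, where $c$ is a constant between $3/4$ and $6/5$. This maximum is attained by taking one fixed set of preferences and repeatedly adding an alternative that is ranked either first or last.
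\end{abstract}

\maketitle

\section{Introduction}

An analyst who studies choice must decide which alternatives to include. Products are discontinued, and surveys leave options out. One would like conclusions about preferences to be insensitive to these decisions. In the random utility model of \citet{BM}, the existence of a representation is insensitive to them, because a distribution over rankings of a set induces a distribution over rankings of each subset.

Uniqueness behaves differently. \citet{Fishburn} gives two distributions over rankings of four alternatives that generate the same choices. \citet{Turansick} characterizes the data that have a unique representation and shows that every failure of uniqueness contains a copy of Fishburn's example. Uniqueness on all sets of four alternatives therefore implies uniqueness on the whole set. The converse is false. A fifth alternative can separate two types of agents, and their rankings of the other four may be recoverable only while it is present.

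We call a representation \emph{hereditarily unique} if it remains unique on every subset of alternatives. These are exactly the representations that pass Turansick's four-alternative test. We ask how much heterogeneity they allow, and how this compares with uniqueness alone. The answer tells an empirical researcher how demanding the test is. It also tells a theorist how rich a population can be if its identification is to rely on no particular alternative.

Our first result shows that a single withdrawal already matters. The largest unique representations on $n$ alternatives have about $n2^{n-2}$ preferences in their support. If uniqueness must survive the withdrawal of any one alternative, the maximum falls by a factor of order $n$.

Our second result describes hereditarily unique representations. Sort the alternatives by how many different upper contour sets they have across the population. These numbers lie below a geometrically decreasing bound. Consequently, when the support is known and has size proportional to $2^n$, the demand for a bounded number of alternatives reveals the weights of nearly all its members.

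Our third and main result is an exact doubling law. For all large $n$, each new alternative exactly doubles the largest hereditarily unique support. The maximum is thus $c2^n$ for a constant $c$. We prove that $3/4\le c\le 6/5$, but we do not determine the value of $c$.

Section 2 sets up the model and gives two examples. Section 3 states the results and explains the ideas behind them. Section 4 gives an application and discusses what remains open. Proofs are in the appendix.

\subsection{Related Literature}

We build on the characterization of random utility by \citet{Falmagne}, its network formulation by \citet{Fiorini}, and the uniqueness theorems of \citet{Turansick}. \citet{DS} show that Turansick's branching condition describes the nonadjacent pairs of vertices of the multiple choice polytope. In their language, the first part of our Theorem 1 gives the asymptotic clique number of the graph of that polytope.

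The closest counting result is due to \citet{CT}. They call a set of preferences identified if distinct distributions on that set generate distinct choices, and they show that the largest such set has $(n-2)2^{n-1}+2$ members. \citet{CaT} characterize these sets. The support of a unique representation is identified in this sense, so the bound of Chambers and Turansick applies to our problems. It is the best earlier bound we know. We show that unique representations reach asymptotically half of it, and that hereditarily unique ones reach only a fraction of order $1/n$.

Our question also belongs to the extremal theory of permutations. A support is hereditarily unique when any two of its members differ by a permutation that avoids the pattern $2143$, that is, a vexillary permutation \citep{LS}. \citet{Raz} and \citet{CK} bound families of permutations that omit an ordering of every small set. For sets of size four, those families can be superexponentially large. We borrow a bound on covering codes from \citet{CEK} and Shearer's inequality from \citet{CGFS}. The device of adding alternatives at the top or bottom is familiar from group-separable preferences \citep{Inada}.

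\section{The Random Utility Model and Withdrawal}

Let $X$ be a set of $n$ alternatives. An \emph{order} is a linear order, which we write as a word with the best alternative first. A system of choice probabilities $P$ specifies a distribution $P_A$ on each nonempty $A\subseteq X$. A distribution $\nu$ over orders \emph{represents} $P$ if $P_A(x)$ is always the $\nu$-probability that $x$ is best in $A$. The Block--Marschak polynomials are
\[
q(x,A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}P_B(x),\qquad x\in A\subseteq X.
\]
By \citet{Falmagne}, $\nu$ represents $P$ if and only if each $q(x,A)$ is the $\nu$-probability that the alternatives above $x$ are exactly those in $X\setminus A$.

We use the probability flow diagram of \citet{Fiorini}, naming each node by the alternatives already ranked. Write $U+x$ for $U\cup\{x\}$ and $U-x$ for $U\setminus\{x\}$. The nodes are the subsets of $X$. For $x\notin U$, an edge with label $x$ and weight $q(x,X\setminus U)$ runs from $U$ to $U+x$. An order corresponds to the path from $\emptyset$ to $X$ through its initial segments.

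A \emph{domain} $D$ is a nonempty set of orders, and $G(D)$ is the union of their paths. If $D$ is the support of $\nu$, the edges of $G(D)$ are those of positive weight.

\begin{definition}
Two orders are \emph{branching} if their paths share a node $U$ and the orders differ both on $U$ and on $X\setminus U$. A domain is \emph{unbranched} if no two of its members are branching.
\end{definition}

Theorems 1 and 2 of \citet{Turansick} show that $\nu$ is the only representation of its choice probabilities if and only if its support is unbranched.

Now withdraw all alternatives outside $Y\subseteq X$, keeping only the data on menus contained in $Y$. These data have a representation with support $D_Y$, the set of restrictions to $Y$ of the members of $D$.

\begin{example}[Losing uniqueness]
Put equal weight on $eabcd$ and $badce$. The two paths share only their endpoints, so the representation is unique. Withdrawing $e$ leaves equal weight on $abcd$ and $badc$. This is Fishburn's example, and equal weight on $abdc$ and $bacd$ generates the same choices.
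\end{example}

\begin{definition}
A domain $D$ is \emph{hereditary} if $D_Y$ is unbranched for every nonempty $Y\subseteq X$. We write $h(n)$ for the largest size of a hereditary domain on $n$ alternatives.
\end{definition}

A representation is hereditarily unique exactly when its support is hereditary. Call two orders a \emph{Fishburn pair} if they restrict to $abcd$ and $badc$ on some four alternatives. Those restrictions are branching. Conversely, branching orders disagree on a pair inside $U$ and on a pair outside $U$, so they form a Fishburn pair. Hence a domain is hereditary if and only if it contains no Fishburn pair. This is Turansick's four-alternative test.

\begin{example}[Doubling]
Let $D$ be hereditary and let $y$ be a new alternative. The orders $y\pi$ and $\pi y$, for $\pi\in D$, form a hereditary domain of size $2|D|$. Indeed, each of the four alternatives in a Fishburn pair is second or third among the four in one of the two orders, so none of them can be $y$.
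\end{example}

It follows that $h(n+1)\ge 2h(n)$. Since $h(3)=6$, we have $h(n)\ge 3\cdot 2^{n-2}$ for all $n\ge3$.

\section{Counting Preferences}

We first compare uniqueness with uniqueness that survives one withdrawal.

\begin{theorem}\leavevmode
\begin{enumerate}
\item The largest unbranched domain on $n$ alternatives has $n2^{n-2}-\Theta(2^n)$ members.
\item If $D$ is unbranched and $D_{X-x}$ is unbranched for every $x\in X$, then $|D|\le 2^{n+1}$.
\end{enumerate}
\end{theorem}

In an unbranched domain, paths first separate and later merge. Between these two stages each path has an edge of its own, which we call its pivot. No two pivots are consecutive, and this limits them to half of the $n2^{n-1}$ edges of the diagram. A sparse network of connecting edges lets us come close to that limit.

In such a large domain, a typical pivot runs from a node with many exits to a node with many entrances. Withdrawing the label of the pivot fuses these nodes and destroys uniqueness. To avoid this, each pivot must be one of at most two exits or one of at most two entrances, which gives the second bound. By Example 2, that bound has the right order of magnitude.

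We next consider arbitrary withdrawals. Let $e(x)$ be the number of edges of $G(D)$ with label $x$. Equivalently, $e(x)$ is the number of menus $A$ with $q(x,A)>0$, so it can be computed from the data. Put $\theta=(13/16)^{1/3}<15/16$.

\begin{theorem}
Let $\nu$ have hereditary support $D$, and list the alternatives so that $e(x_1)\ge\dots\ge e(x_n)$. Let $4\le k\le n$ and $C=\{x_1,\dots,x_k\}$.
\begin{enumerate}
\item We have $e(x_k)\le\theta^{k-1}2^{n-1}$.
\item All but at most $8\theta^k2^n$ orders $\pi\in D$ have an edge with label in $C$ that no other member of $D$ uses. For each such order, $\nu(\pi)$ is the weight $q(x,A)$ of that edge.
\item We have $|D|\le 2^{n-k}|D_C|+8\theta^k2^n$.
\end{enumerate}
\end{theorem}

On any four alternatives, each of the six middle nodes of the diagram must lack an edge. Shearer's inequality compounds these local losses into an exponential one. Since $q(x,A)$ involves only the choice probabilities of $x$, the weights in the second part are read from the demand for $k$ alternatives. To leave out at most $\varepsilon2^n$ orders, it suffices to take $k$ of order $\log(1/\varepsilon)$, whatever the value of $n$.

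The third part says that doubling is nearly optimal. It leaves open the possibility of a small further gain with each new alternative, as in a recursion $h(n+1)=2h(n)+1$. Our main result rules this out.

\begin{theorem}
There are a constant $c\in[3/4,6/5]$ and an integer $n_0$ such that $h(n)\le c2^n$ for all $n$, and
\[
h(n)=c2^n\qquad\text{for all }n\ge n_0.
\]
In particular, largest hereditary domains for all $n\ge n_0$ are obtained by repeatedly doubling one fixed domain.
\end{theorem}

To beat doubling, a new alternative $j$ must occupy at least three positions in some ranking of the earlier alternatives. Suppose each of the three resulting rankings is shared by a positive fraction of a very large extremal domain. We show that almost any later alternative then appears above each of these rankings, and also below each. If infinitely many alternatives have three positions, this freedom lets us combine the movements of an early one and a late one into a Fishburn pair. So only finitely many alternatives can contribute a factor greater than two.

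\section{Discussion}

As an application, consider prediction from small menus. \citet{Turansick} remarks that, given a unique representation, choices from menus of size at most four determine choices from larger menus. This holds when only one distribution over orders of $X$ fits the small menus. The next example shows that it is not enough for each set of four alternatives to have a unique representation.

\begin{example}[Hereditary uniqueness without prediction]
Let $n\ge5$. Start with alternative $1$ and add $2,\dots,n$ in turn, each at the top or the bottom. Let $\nu_0$ be uniform over the orders with an even number of top placements, and let $\nu_1$ be uniform over the rest. Both are hereditarily unique by Example 2.

The ranking of a menu $A$ depends only on the placements of its members other than $\min A$. If $A\ne X$, there are at most $n-2$ such placements, and they are independent and uniform under both distributions. Hence $\nu_0$ and $\nu_1$ generate the same choices from every menu except $X$. Yet $P_X(1)$ equals $2^{2-n}$ under $\nu_0$ and zero under $\nu_1$.
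\end{example}

The main open question is the value of $c$. Theorem 2 gives
\[
2^{-k}h(k)\le c\le 2^{-k}h(k)+8\theta^k\qquad(k\ge4),
\]
so in principle a finite search approximates $c$ to any desired accuracy. However, our proof of Theorem 3 uses compactness and gives no bound on $n_0$. We know of no domain that improves on doubling the six orders of three alternatives, and we conjecture that $c=3/4$. A second question is whether the domains that survive one withdrawal can be larger than hereditary domains by a constant factor exceeding one.

\appendix
\section{Omitted Proofs}

For a node $U$ of $G(D)$, let $\In(U)$ and $\Out(U)$ be the sets of labels of the edges entering and leaving $U$. We call $U$ a \emph{merge} if $|\In(U)|\ge2$ and a \emph{split} if $|\Out(U)|\ge2$. Reversing every order preserves unbranched and hereditary domains and the numbers $e(x)$. It replaces nodes by their complements and exchanges merges with splits.

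\begin{definition}
A node of $G(D)$ is \emph{early} if exactly one path of $G(D)$ leads from $\emptyset$ to it, and \emph{late} otherwise. A \emph{pivot} is an edge of $G(D)$ from an early node to a late node.
\end{definition}

The \emph{cycle rank} of a graph is its number of edges, minus its number of nodes, plus its number of components. Our first claim collects facts that are essentially in \citet{Turansick} and \citet{DS}.

\begin{claim}
Let $D$ be unbranched. Every path of $G(D)$ from $\emptyset$ to $X$ belongs to $D$, and exactly one path leads from each late node to $X$. If $|D|\ge2$, each order in $D$ uses exactly one pivot, and each pivot is used by exactly one order. The cycle rank of $G(D)$ is $|D|-1$.
\end{claim}

\begin{proof}
Suppose a path agrees with $\pi\in D$ up to a node $U$, and its next edge belongs to $\sigma\in D$. Then $\pi$ and $\sigma$ agree on $U$ or on $X\setminus U$. In either case, one of them follows the path one step further. By induction, the path belongs to $D$. A late node with two paths to $X$ would therefore give two branching members of $D$.

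If $|D|\ge2$, then $\emptyset$ is early and $X$ is late. Successors of late nodes are late, so each path has exactly one pivot. A pivot has a unique continuation in each direction.

The incidence vectors of the paths are thus linearly independent, and their convex hull has dimension $|D|-1$. This hull is the unit flow polytope of $G(D)$, whose dimension is the number of edges minus the number of nodes plus one \citep[Theorem 2.3 and Proposition 5.1]{DS}.
\end{proof}

In particular, merges are late and splits are early, so no node is both.

\begin{definition}
A pair of alternatives $B$ \emph{varies above} a set $Q$ if two orders in $D$ rank all of $B$ above all of $Q$ and disagree on $B$. We define \emph{varies below} in the same way.
\end{definition}

Any pair in $\In(U)$ varies above $X\setminus U$, and any pair in $\Out(U)$ varies below $U$.

\begin{claim}
Let $D$ be hereditary and let $B,Q$ be disjoint pairs. If $B$ varies above $Q$, then $Q$ does not vary below $B$.
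\end{claim}

\begin{proof}
Arrange the four orders of $B\cup Q$ that rank $B$ above $Q$ in a $2\times2$ array, with rows indexed by the ranking of $B$ and columns by the ranking of $Q$. If both pairs vary, $D_{B\cup Q}$ meets both rows and both columns. It then contains two entries in different rows and different columns, and these form a Fishburn pair.
\end{proof}

\subsection{Proof of Theorem 1}

We start with the upper bound in the first part. Let $D$ be unbranched with $|D|\ge2$. For each pivot whose tail has size $j$, give $j/(n-1)$ to its tail and $(n-j-1)/(n-1)$ to its head. The total distributed is $|D|$.

An early node of size $j$ has at most $n-j$ outgoing pivots. A late node of size $j$ has at most $j$ incoming pivots. Every set of size $j$ therefore receives at most $j(n-j)/(n-1)$, and these allowances sum to $n2^{n-2}$.

Each set $U$ of size $1\le j\le n-1$ accounts for a separate unused part of the allowances. If $U$ is early, its incoming edge leaves an early node and is not a pivot, which leaves $(j-1)/(n-1)$ unused. If $U$ is late, its outgoing edge similarly leaves $(n-j-1)/(n-1)$ unused. If $U$ is not a node of $G(D)$, its own allowance, which is at least one, is unused. Hence
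\[
|D|\le n2^{n-2}-\sum_{j=1}^{n-1}\binom nj\frac{\min(j,n-j)-1}{n-1}
=n2^{n-2}-\Big(\frac12-o(1)\Big)2^n.
\]

For the lower bound we use Corollary 8 of \citet{CEK}. It gives a constant $\gamma$ such that every set of size $m$ has a family of at most $\gamma2^m/m$ subsets with the following property: each subset outside the family becomes a member when some one element is added. Taking complements gives the same statement with an element deleted.

Partition $X$ into blocks $X_0,X_1,X_2$ of size at least $\lfloor n/3\rfloor$. Take a family $\mathcal C_1$ on $X_1$ of the deleting kind and a family $\mathcal C_2$ on $X_2$ of the adding kind. Color each $U\subseteq X$ by the first rule that applies.
\begin{enumerate}
\item[(a)] If $U\cap X_0=\emptyset$, it is white. If $X_0\subseteq U$, it is black.
\item[(b)] If $U\cap X_1\in\mathcal C_1$, it is white.
\item[(c)] If $U\cap X_2\in\mathcal C_2$, it is black.
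\item[(d)] It is white if $|U|$ is even and black if $|U|$ is odd.
\end{enumerate}
Every white $U\ne\emptyset$ has a white predecessor. Under (a), delete any element. Under (b), delete an element of $X_0$. Under (d), delete an element of $X_1$ so that (b) applies. Likewise, every black $U\ne X$ has a black successor. Under (a), add any element. Under (c), add an element of $X_0$. Under (d), add an element of $X_2$ so that (c) applies.

Keep one edge from a white predecessor into each white $U\ne\emptyset$, one edge to a black successor out of each black $U\ne X$, and all edges from white to black. Each white node has a unique path from $\emptyset$, and each black node has a unique path to $X$. The paths from $\emptyset$ to $X$ therefore form an unbranched domain with one member for each edge from white to black.

There are $n2^{n-2}$ edges from even sets to odd sets. Rules (a)--(c) color $O(2^n/n)$ sets, each of which meets $n$ edges. The domain thus has at least $n2^{n-2}-O(2^n)$ members.

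We turn to the second part. Suppose an edge $U\to U+x$ has $|\Out(U)|\ge3$ and $|\In(U+x)|\ge3$. In $G(D_{X-x})$, the node $U$ has exits labelled by $\Out(U)-x$ and entrances labelled by $\In(U+x)-x$. It is both a split and a merge, contrary to Claim 1.

Assign each pivot to its tail if the tail has at most two exits. Otherwise assign it to its head, which then has at most two entrances. Tails of pivots are early and heads are late, so each node receives at most two pivots. This proves
\begin{equation}\label{nodes}
|D|\le 2\cdot\#\{\text{nodes of }G(D)\}\le 2^{n+1},
\end{equation}
the case $|D|=1$ being trivial. \qed

\subsection{Proof of Theorem 2}

For $x\in K\subseteq X$, let $e_K(x)$ count the edges labelled $x$ in $G(D_K)$. This is the number of different subsets of $K-x$ that arise as the set of members of $K$ ranked above $x$.

Let $|S|=4$. The full diagram on $S$ has $32$ edges. Each of its six nodes of size two lacks an edge in $G(D_S)$, since no node is both a merge and a split. No edge joins two of these nodes. Hence $\sum_{x\in S}e_S(x)\le26$, and so $\prod_{x\in S}e_S(x)\le(13/2)^4$.

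Shearer's inequality \citep{CGFS} states that if sets $T_1,\dots,T_m$ cover each element of a ground set at least $r$ times, then every family $\mathcal A$ of its subsets satisfies
\[
|\mathcal A|^r\le\prod_{i=1}^m|\{A\cap T_i:A\in\mathcal A\}|.
\]
For each $x\in C$, apply it to the sets counted by $e_C(x)$, using all triples in $C-x$. Multiplying over $x$ gives
\[
\Big(\prod_{x\in C}e_C(x)\Big)^{\binom{k-2}{2}}
\le\prod_{\substack{S\subseteq C\\|S|=4}}\ \prod_{x\in S}e_S(x)
\le(13/2)^{4\binom k4}.
\]
Since $4\binom k4/\binom{k-2}2=k(k-1)/3$, some $x\in C$ has $e_C(x)\le(13/2)^{(k-1)/3}=(2\theta)^{k-1}$. Therefore
\[
e(x_k)\le e(x)\le2^{n-k}e_C(x)\le\theta^{k-1}2^{n-1}.
\]
This is the first part. Summing the geometric series gives $\sum_{y\notin C}e(y)\le8\theta^k2^n$. At most this many pivots have labels outside $C$, so the second part follows from Claim 1.

For the third part, delete from $G(D)$ all edges with labels outside $C$. Each deletion lowers the cycle rank by at most one. Group the nodes $U$ according to $U\setminus C$. No remaining edge joins different groups, and $U\mapsto U\cap C$ embeds each of the at most $2^{n-k}$ groups in $G(D_C)$. Passing to a subgraph cannot increase cycle rank, so each group has cycle rank at most $|D_C|-1$. Claim 1 now gives
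\begin{equation}\label{core}
|D|\le2^{n-|C|}|D_C|+\sum_{y\notin C}e(y),
\end{equation}
which proves the third part. The argument for \eqref{core} applies to any nonempty $C\subseteq X$. \qed

\subsection{Proof of Theorem 3}

We first prove the numerical bound and then the doubling law.

\begin{claim}
Every hereditary domain has at most $\frac65\cdot2^n$ members.
\end{claim}

\begin{proof}
Assume $|D|\ge2$. By Claim 2, no split contains a merge as a subset.

Call an edge \emph{tight} if it runs from a split to a merge. Tight edges are pivots, and the head of every pivot is a merge. If a pivot is not tight, its tail is early and has a single exit. We call such a tail \emph{private}. It is neither a split nor a merge. Call a node \emph{heavy} if it meets at least three tight edges.

Let $U$ be a heavy split and let $K$ be the set of labels of its tight edges. Since merges have at least two elements, $U\ne\emptyset$. Let $u$ label the unique edge entering $U$. Every pair in $K$ varies below $U$. By Claim 2, all orders that rank $U$ above such a pair agree on $U$, so they rank $u$ last in $U$. Consequently,
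\begin{equation}\label{entrances}
\In(V)\subseteq\{u\}\cup(V\setminus U)\quad\text{for every node }V\supseteq U\text{ with }|K\setminus V|\ge2.
\end{equation}
In particular, $\In(U+y)=\{u,y\}$ for $y\in K$. Thus no tight edge has two heavy ends.

Distribute one unit of charge for each pivot. A pivot that is not tight gives its unit to its private tail. A tight edge with a heavy end gives $2/5$ to that end and $3/5$ to the other. Any other tight edge gives $1/2$ to each end. Every subset of $X$ now has charge at most $6/5$, except for the nodes that meet $k\ge4$ tight edges.

Each split $U$ of this last kind sends $1/5$ to each of the $\binom k2$ sets $U+y+z$ with distinct $y,z\in K$. It is left with
\[
\frac{2k}5-\frac15\binom k2=\frac{k(5-k)}{10}\le\frac25.
\]
Merges that meet at least four tight edges follow the reversed rule. By symmetry, it remains to bound the final charge of a set $V=U+y+z$ that receives a transfer from a split $U$.

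The set $V$ contains the merge $U+y$, so it is not contained in any split. It therefore receives no transfer from a merge, since the recipients of those transfers are subsets of splits. By \eqref{entrances}, an edge entering $V$ comes from $V-u$ or from one of the merges $U+y$ and $U+z$. Hence $V$ meets at most one tight edge, and its initial charge is at most one. If $U$ is its only sender, its final charge is at most $6/5$.

Suppose $U'$ is another sender. Both $U$ and $U'$ omit two elements of $V$, so we may assume $y\in U'$. The pair $\{u,y\}$ varies above $X\setminus V$. At least two elements of $\Out(U')$ lie outside $V$, and they vary below $U'$. Claim 2 forces $u\notin U'$. Then $V-u$ is the head of a tight edge from $U'$, so it is a merge. Every edge entering $V$ now comes from a merge, and the initial charge of $V$ is zero.

We have also shown that the last element of each sender lies outside every other sender. These last elements are therefore distinct, and those of the senders other than $U$ lie in $\{y,z\}$. There are at most three senders, so the final charge of $V$ is at most $3/5$. Summing the charges over all subsets of $X$ proves the claim.
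\end{proof}

By Example 2 and Claim 3, the sequence $2^{-n}h(n)$ is nondecreasing and converges to some $c\in[3/4,6/5]$. It suffices to find one $j$ with $c\le2^{-j}h(j)$.

Write $[n]=\{1,\dots,n\}$. Choose hereditary domains $D^n$ on $[n]$ of size $h(n)$, labelled so that their edge counts satisfy $e_n(1)\ge\dots\ge e_n(n)$. Fix a nonprincipal ultrafilter on the positive integers. Limits in $n$ are taken along it, and ``almost all $n$'' means all $n$ in some member of it.

An order on a finite set of positive integers \emph{occurs} if it is a restriction of a member of $D^n$ for almost all $n$. Any finitely many occurring orders come from a common $D^n$, so Claim 2 applies to them. For an order $\tau$ on $[j]$, let $D^n(\tau)$ be its set of extensions in $D^n$, and put
\[
F_j=\{\tau:\lim_n2^{-n}|D^n(\tau)|>0\},\qquad \mu_i=\lim_n2^{-n}e_n(i).
\]
The set $F_j$ is nonempty and its members occur, so it is a hereditary domain. Its members restrict to members of $F_{j-1}$.

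Apply \eqref{core} with $C=[j]$ to the union of the sets $D^n(\tau)$ over $\tau\in F_j$. This domain has $(c-o(1))2^n$ members, and its edge counts are at most those of $D^n$. The geometric bound in Theorem 2 lets us take the limit inside the sum, which gives
\begin{equation}\label{limit}
c\le2^{-j}|F_j|+\sum_{i>j}\mu_i.
\end{equation}
The last sum tends to zero as $j$ grows. If some $\mu_j$ is zero, so are all later ones, and \eqref{limit} finishes the proof. We may therefore assume that every $\mu_j$ is positive.

A family $\mathcal A$ of subsets of $[n]$ \emph{shatters} $T$ if every subset of $T$ has the form $A\cap T$ with $A\in\mathcal A$. If $\mathcal A$ shatters none of $m$ given disjoint subsets of $[n]$ of size $r$, then
\begin{equation}\label{shatter}
2^{-n}|\mathcal A|\le(1-2^{-r})^m.
\end{equation}

\begin{claim}
Let $\tau\in F_j$. For all sufficiently large distinct $y,y'$, some occurring order on $[j]+y+y'$ extends $\tau$ and ranks both $y$ and $y'$ above $[j]$. The same holds with both below $[j]$.
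\end{claim}

\begin{proof}
By reversal, it suffices to prove the first statement. If it fails, it fails for infinitely many disjoint pairs outside $[j]$. Group these pairs in sixes to obtain infinitely many disjoint sets of size twelve.

Let $t$ be the best alternative in $\tau$. Let $\mathcal A_n$ be the family of nodes of $G(D^n(\tau))$, and let $\mathcal B_n$ be the family of tails of edges labelled $t$ in $G(D^n)$. Both families have positive limiting density, the first by \eqref{nodes} and the second because $\mu_t>0$. By \eqref{shatter}, one of our twelve-element sets $T$ is shattered by both for almost all $n$. Fix such an $n$ for which, in addition, no member of $D^n(\tau)$ ranks both elements of any of the six pairs above $t$.

For each choice of two of the six pairs, take a member of $D^n(\tau)$ that ranks their four elements above the rest of $T$. In this order, the lower element of each chosen pair is below $t$. Record the higher of these two lower elements.

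There are fifteen choices and only twelve elements, so two choices record the same element $z$. They share the pair containing $z$ and differ in their other pair. Let $y$ and $y'$ be the lower elements of these other pairs in the respective orders. The two orders restrict to
\[
t\,z\,y\,y'\qquad\text{and}\qquad t\,z\,y'\,y.
\]
Since $\mathcal B_n$ shatters $T$, some member of $D^n$ ranks $z$ above $t$ and ranks $y,y'$ below $t$. It forms a Fishburn pair with one of the two orders, a contradiction.
\end{proof}

\begin{claim}
For all but finitely many $j$, each member of $F_{j-1}$ has at most two extensions in $F_j$.
\end{claim}

\begin{proof}
Suppose the statement fails for every $j$ in an infinite set $J$. For $j\in J$, choose $\pi_j^+,\pi_j,\pi_j^-\in F_j$ that agree on $[j-1]$ and place $j$ successively lower. Let $H_j$ and $L_j$ be the sets above and below $j$ in $\pi_j$. Let $a_j\in H_j$ and $b_j\in L_j$ be the immediate neighbors of $j$. Comparing $\pi_j$ with $\pi_j^+$ and with $\pi_j^-$ shows that
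\begin{equation}\label{vary}
\{a_j,j\}\text{ varies above }L_j,\qquad\{j,b_j\}\text{ varies below }H_j.
\end{equation}

By passing to an infinite subset of $J$, we may assume that each of the sequences $a_j$ and $b_j$ is constant or tends to infinity. By a diagonal argument, we may also assume that each positive integer belongs to $H_j$ for all large $j\in J$ or to $L_j$ for all large $j\in J$. This partitions the positive integers into sets $H$ and $L$.

We show that if $L$ is infinite, then $a_j$ is constant. By \eqref{limit}, we can choose $i$ such that $|F_i|\ge2^{i-1}$ and $L\cap[i]$ contains five disjoint pairs. By \eqref{nodes}, the nodes of $G(F_i)$ have density at least $1/4>(3/4)^5$. By \eqref{shatter}, they shatter one of the five pairs, say $Q$. Thus two members of $F_i$ disagree on $Q$. If $a_j$ tended to infinity, Claim 4 applied to these two orders would show that $Q$ varies below $\{a_j,j\}$ for large $j\in J$. Since $Q\subseteq L_j$ for large $j\in J$, this contradicts \eqref{vary} and Claim 2. By reversal, if $H$ is infinite, then $b_j$ is constant.

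Reversing all orders if necessary, assume that $J\cap L$ is infinite. Then $a_j$ equals a constant $a$. If $b_j$ is constant, its value belongs to $L$. Otherwise $H$ is finite and $b_j$ tends to infinity, so $b_j\in L$ for large $j$. In either case, we can fix $j\in J$ with $\{j,b_j\}\subseteq L$.

Take $k\in J$ sufficiently large. By Claim 4, the orders $k\pi_j$ and $k\pi_j^-$ both occur. Hence $\{j,b_j\}$ varies below $\{a,k\}$. But $\{j,b_j\}\subseteq L_k$, so \eqref{vary} shows that $\{a,k\}$ varies above $\{j,b_j\}$. This contradicts Claim 2.
\end{proof}

By Claim 5, there is an $n_0$ such that $|F_j|\le2^{j-n_0}|F_{n_0}|\le2^{j-n_0}h(n_0)$ for all $j\ge n_0$. Letting $j$ tend to infinity in \eqref{limit} gives $c\le2^{-n_0}h(n_0)$. Since $2^{-n}h(n)$ is nondecreasing with limit $c$, it equals $c$ for every $n\ge n_0$. \qed

\end{document}
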